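# FedCDWA-R: The Sharp Error Floor of Federated Prototype Distillation and Its Removal by Reversible Wasserstein Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated prototype distillation, clients train toward targets that the server recomputes from their own models. Existing convergence bounds pay for this feedback with an error floor. For FedCDWA (Liu et al., 2026), the floor even diverges as the learning rate decreases. We determine the true worst-case floor and then remove it. For every Lipschitz aggregation rule, the floor equals the largest circulation per unit length of a force induced by the rule, and gradient noise and client heterogeneity add nothing to it. For the discontinuous, randomized Hierarchical Wasserstein Aggregation of FedCDWA, we give a closed formula that is tight up to absolute constants when the classes are roughly balanced overall. Finally, we introduce Reversible Wasserstein Aggregation, which keeps the message sizes and has no floor for any alignment weights. With $n$ equally weighted clients, $E$ local steps and $T$ rounds, its mean squared gradient norm decays at the optimal leading rate $O(1/\sqrt{nET})$.

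## 1. Introduction

Federated learning (FL) trains a shared model on data that remain with the clients (McMahan et al., 2017). When their distributions differ, local updates drift apart. One line of work corrects the updates (Karimireddy et al., 2020). Another aligns the clients through class-level statistics (Tan et al., 2022; Chen et al., 2023).

FedCDWA (Liu et al., 2026) belongs to the second line. It aligns soft predictions, feature means and feature variances, with weights $\xi,\alpha,\gamma$. Its targets come from Hierarchical Wasserstein Aggregation (HWA). Its main guarantee, their Theorem 3.2, bounds an average squared gradient norm by $\epsilon$, but only if

$$
\epsilon>\frac{\xi C_{KL}M_p}{\eta E}+V\big(\xi C_{KL}L_2L_3+4\alpha L_2(R_f+R_\mu)M_\mu+4\gamma L_2M_\sigma\big). \tag{1}
$$

Here $\eta$ is the learning rate, $V$ bounds the stochastic gradients, and the remaining symbols are problem constants.

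Three difficulties remain. First, (1) does not tell us whether the floor belongs to the algorithm or to the proof. Second, the analysis replaces HWA by plain averaging, so it omits the class-specific weights and the nearest-class refinement. Third, it offers no way to reach a stationary point while the alignment losses are active.

We address all three by measuring the work that the alignment losses do along closed loops of representations. Our contributions are the following.

- **An exact floor.** For every Lipschitz rule, we prove a finite-time bound whose limit is the rule's circulation $\kappa$ (Theorem 3.1). No smaller limit is possible, even with another optimizer (Theorem 3.2).
- **A sharp law for HWA.** We determine its floor up to absolute constants. The law includes variance alignment, hard top-$k$ selection and random slicing (Theorem 3.3).
- **A floor-free method.** FedCDWA-R uses a reversible version of HWA. It reaches stationarity of an explicit objective at the rate of FedAvg, with no smallness condition on $\xi,\alpha,\gamma$ (Theorem 3.4).

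Our bounds concern the gradient of the global loss. Section 4 shows that the original per-client statement fails on heterogeneous data, so this change is necessary.

## 2. Related Work

### 2.1. Federated Learning under Data Heterogeneity

For a fixed nonconvex objective, local SGD attains the leading rate $O(1/\sqrt{nET})$ (Karimireddy et al., 2020; Koloskova et al., 2020). This is optimal for bounded-variance gradient oracles (Arjevani et al., 2023). We control client drift in the standard way. These results do not apply directly here, because the targets move with the model.

### 2.2. Prototype and Knowledge Distillation in FL

The analysis of FedProto (Tan et al., 2022) charges each target update as an increase in loss, which leaves a floor proportional to the gradient bound. FedHKD (Chen et al., 2023) and FedCDWA follow this argument. The recent bound of Zhao et al. (2026) also gives a stationary neighborhood unless its perturbation terms vanish. We know of no matching lower bounds in this literature.

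### 2.3. Learning with Self-Generated Targets

For nonconvex performative prediction with sensitivity $\varepsilon$ and noise $\sigma_0$, Li and Wai (2024) obtain a squared-gradient floor $O(\sigma_0\varepsilon+\varepsilon^2)$. Their noise term disappears as the deployment period grows. Our floor has no noise term for any fixed $E$. Upper bounds in terms of a non-gradient residual are known for biased SGD (Ajalloeian & Stich, 2020) and near-potential games (Candogan et al., 2013; Zhang et al., 2026).

Qualitative obstructions are also known. Temporal-difference learning can spiral (Tsitsiklis & Van Roy, 1997), and it is a gradient method for reversible chains (Ollivier, 2018). These two results inspire our lower bounds and our repair, respectively. Shen et al. (2026) give a symmetry criterion for stop-gradient fields, and Soleymani et al. (2026) use circulation to force linear regret.

The duality in Lemma A.4 is the one behind Mañé's critical value (Contreras et al., 1998). Lemma A.5 adapts the use of Moreau envelopes as Lyapunov functions (Davis & Drusvyatskiy, 2019). Our aggregation rule uses additive symmetrization (Fill, 1991) and regularized top-$k$ selection (Sander et al., 2023).

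## 3. Methodology

### 3.1. Problem Formulation

There are $n$ clients and $K\ge2$ nonempty classes. Client $i$ has data $\mathcal D_i$, class set $\mathcal C_i$ and weight $\rho_i=|\mathcal D_i|/\sum_l|\mathcal D_l|$. For $c\in\mathcal C_i$, its class-$c$ samples form the *cell* $\mathcal D_i^c$.

**States.** The state $z=((f_j)_j,W)$ of a model lists the features $f_j\in\mathbb R^d$ of all training samples and the weights $W$ of a smooth classifier $h(\cdot;W)$. Let $\mathcal Z$ be the set of states with all $\|f_j\|\le R$ and with $W$ in a fixed compact convex set. We use the norm

$$
\|z\|_{\mathcal Z}=\max\{\max_j\|f_j\|/L_2,\ \|W\|/L_3\}.
$$

A model is a 1-Lipschitz map $\theta\mapsto z(\theta)\in\mathcal Z$. The mean and coordinate-wise variance of the features in a cell are $\mu_i^c$ and $\sigma_i^c$.

**Local objective.** The global knowledge $\mathcal K$ consists of prototypes $\tilde\mu^c$, soft predictions $p^c$ and alignment targets $\tilde\mu_i^c,\tilde\sigma_i^c$. With supervised loss $F_i$, client $i$ uses $\mathcal L_i(\theta,\mathcal K)=F_i(\theta)+A_i(z(\theta),\mathcal K)$, where

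$$
A_i=\frac{\xi}{K}\sum_c\mathrm{KL}\Big(\mathrm{softmax}\frac{h(\tilde\mu^c;W)}{T_c}\,\Big\|\,p^c\Big)+\frac{\alpha}{|\mathcal D_i|}\sum_{j\in\mathcal D_i}\|f_j-\tilde\mu_i^{y_j}\|^2+\frac{\gamma}{|\mathcal C_i|}\sum_{c\in\mathcal C_i}\|\sigma_i^c-\tilde\sigma_i^c\|^2 .
$$

Put $F=\sum_i\rho_iF_i$ and $\mathcal L=\sum_i\rho_i\mathcal L_i$. Gradients are always taken with $\mathcal K$ fixed.

**One round.** Every client starts from $\theta_i^{0,t}=\theta^t$ and takes $E$ SGD steps of size $\eta$ on $\mathcal L_i(\cdot,\mathcal K^t)$. The server sets

$$
\theta^{t+1}=\sum_i\rho_i\theta_i^{E,t}+u^t,\qquad \mathcal K^{t+1}=\Phi\big(z(\theta^{t+1}),z(\theta_1^{E,t}),\dots,z(\theta_n^{E,t})\big). \tag{2}
$$

We call $\Phi$ the *aggregation rule*, and set $\theta_i^{E,0}=\theta^1$. The vector $u^t$ is the displacement caused by server-side distillation. The original analysis takes $u^t=0$.

A rule is *refreshed* if $p^c$ is the prediction of the broadcast classifier on $\tilde\mu^c$ at temperature $T_c$. This is how we read line 43 of the original Algorithm 1, with the equal temperatures used in its experiments. For a refreshed rule, the KL term is at its minimum at $\theta^t$, so its gradient vanishes there.

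**HWA.** Given fixed probability vectors $w^c$ on the clients holding class $c$, HWA forms

$$
\mu^c=\sum_iw_i^c\mu_i^c,\qquad \sigma^c=\sum_iw_i^c\sigma_i^c .
$$

It draws $N_p$ independent uniform directions. It then selects the set $\mathcal N_c$ of the $k$ other classes whose means are nearest to $\mu^c$ in sliced Wasserstein distance. The targets are

$$
\tilde\mu_i^c=\tilde\mu^c=(1-\lambda)\mu^c+\frac\lambda k\sum_{c'\in\mathcal N_c}\mu^{c'},\qquad \tilde\sigma_i^c=\tilde\sigma^c=(1-\lambda)\sigma^c+\frac\lambda k\sum_{c'\in\mathcal N_c}\sigma^{c'}, \tag{3}
$$

where $\lambda\in[0,1]$ and $1\le k\le K-1$.

**Error floor.** Let

$$
G^t=\nabla\mathcal L(\theta^t,\mathcal K^t),\qquad \mathcal E_T=\Big(\frac1T\sum_{t=1}^T\mathbb E\|G^t\|^2\Big)^{1/2}.
$$

Fix the labeled partition, the normed state space, the hyperparameters and the rule. An *instance* consists of a model, supervised losses, gradient oracles and an initial point satisfying Assumptions A.1–A.3. With $u^t=0$, define

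$$
\mathrm{Floor}(\Phi)=\sup_{\text{instances}}\ \limsup_{\eta\to0}\ \limsup_{T\to\infty}\ \mathcal E_T .
$$

### 3.2. Circulation of an Aggregation Rule

Let $\Phi$ be Lipschitz, and write $\Phi(z)=\Phi(z,\dots,z)$. Its *force* and *circulation* are

$$
\omega(z)=\sum_i\rho_i\nabla_zA_i(z,\mathcal K)\Big|_{\mathcal K=\Phi(z)},\qquad \kappa(\Phi)=\sup_\Gamma\frac{\oint_\Gamma\omega}{\mathrm{len}(\Gamma)}. \tag{4}
$$

The supremum runs over nonconstant closed Lipschitz curves in $\mathcal Z$, with length measured in $\|\cdot\|_{\mathcal Z}$. Thus $\kappa$ involves neither the supervised losses nor the oracles.

Clearly $0\le\kappa\le B:=\max_z\|\omega(z)\|_*$, where $\|\cdot\|_*$ is the dual norm. Adding a gradient field to $\omega$ leaves $\kappa$ unchanged. We also write $G(\theta)=\nabla\mathcal L(\theta,\Phi(z(\theta)))$ for the gradient of a model against its own knowledge.

### 3.3. Reversible Wasserstein Aggregation

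The global loss gives the mean and the variance of a cell the respective weights

$$
q_i^c=\rho_i|\mathcal D_i^c|/|\mathcal D_i|,\qquad \hat q_i^c=\rho_i/|\mathcal C_i|.
$$

HWA aggregates with different weights, and its neighbor relation is not symmetric. Both features create circulation. Reversible Wasserstein Aggregation (RWA) keeps the barycenters $\mu^c,\sigma^c$, with arbitrary weights $w^c$, and changes three steps.

**Joint neighbor selection.** Let $D_{cc'}=\alpha\|\mu^c-\mu^{c'}\|^2+\gamma\|\sigma^c-\sigma^{c'}\|^2$ and fix $\varepsilon>0$. Let $(N_{cc'})_{c'\ne c}$ be the minimizer in

$$
\psi_c=\min\Big\{\sum_{c'\ne c}\Big(N_{cc'}D_{cc'}+\frac\varepsilon2N_{cc'}^2\Big):\ 0\le N_{cc'}\le1,\ \sum_{c'\ne c}N_{cc'}=k\Big\}. \tag{5}
$$

This is exactly the top-$k$ indicator whenever the $k$-th and $(k+1)$-th smallest values of $D_{cc'}$ differ by at least $\varepsilon$.

**Symmetric refinement.** Set

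$$
\tilde\mu^c=\mu^c+\frac{\lambda}{2k}\sum_{c'\ne c}(N_{cc'}+N_{c'c})(\mu^{c'}-\mu^c), \tag{6}
$$

and define $\tilde\sigma^c$ in the same way. The soft predictions are refreshed.

**Balanced targets.** From the statistics it last uploaded, client $i$ computes

$$
\tilde\mu_i^c=\mu_i^c+\frac{w_i^c}{Kq_i^c}(\tilde\mu^c-\mu_i^c),\qquad \tilde\sigma_i^c=\sigma_i^c+\frac{w_i^c}{K\hat q_i^c}(\tilde\sigma^c-\sigma_i^c). \tag{7}
$$

FedCDWA-R is (2) with this rule. Its messages have the same sizes as those of FedCDWA. Its objective turns out to be

$$
U_{\mathrm R}=F+\alpha\sum_{i,c}q_i^c\|\sigma_i^c\|_1+\frac1K\sum_{i,c}w_i^c\big(\alpha\|\mu_i^c-\mu^c\|^2+\gamma\|\sigma_i^c-\sigma^c\|^2\big)+\frac{\lambda}{2Kk}\sum_c\psi_c . \tag{8}
$$

The added terms reward compact cells, agreement across clients and proximity of neighboring classes.

### 3.4. Convergence Analysis

Appendix A contains the assumptions and proofs. It defines the smoothness constant $L$, the noise level $\sigma_0$, the gradient heterogeneity $\zeta$ and an initial gap

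$$
\Delta\le F(\theta^1)-\inf F+2B\,\mathrm{diam}\,\mathcal Z+\kappa^2/(2L).
$$

Put $\bar\eta=\eta E$, $s^2=\sigma_0^2\sum_i\rho_i^2/E$ and $Q=\zeta+\sigma_0/\sqrt E$. The letter $C$ denotes absolute constants.

The first theorem also allows the broadcast $\mathcal K^t$ to differ from the value $\mathcal K_\Phi^t$ prescribed by (2), in any way determined before the local steps of round $t$. Define

$$
\nu^2=\frac1T\sum_t\mathbb E\|G^t-\nabla\mathcal L(\theta^t,\mathcal K_\Phi^t)\|^2,\qquad \nu_s^2=\frac1{\bar\eta^2T}\sum_t\mathbb E\|u^t\|^2 .
$$

Both vanish when the rule is followed and $u^t=0$.

**Theorem 3.1 (Convergence Rate).** *Let $\Phi$ be Lipschitz and let Assumptions A.1–A.3 hold. If $M\ge2L$ and $(M+6L)\bar\eta<1$, then*

$$
\mathcal E_T\le\frac{\frac{M+L}{M-L}\,\kappa+\nu+3\nu_s+6L\bar\eta Q+\sqrt{\Delta/(\bar\eta T)+M\bar\eta s^2}}{1-(M+6L)\bar\eta}. \tag{9}
$$

*Consequently, for every $\delta\in(0,1]$ and every $T$, a suitable constant learning rate gives*

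$$
\mathcal E_T\le(1+\delta)(\kappa+\nu+3\nu_s)+C\sqrt{\mathcal R_T(\delta)},\qquad \mathcal R_T(\delta)=\sqrt{\frac{L\Delta s^2}{\delta T}}+\Big(\frac{L\Delta Q}{T}\Big)^{2/3}+\frac{L\Delta}{\delta^2T}. \tag{10}
$$

**Theorem 3.2 (Exact Floor).** *Every Lipschitz rule satisfies*

$$
\mathrm{Floor}(\Phi)=\kappa(\Phi).
$$

*Moreover, for each $g<\kappa$ there is a one-parameter instance with exact gradients in which $|G(\theta)|>g$ for every $\theta$.*

HWA is random and in general discontinuous, so it needs a separate result. Let $\pi_c=\sum_iq_i^c$ and $n_i^c=q_i^c/\pi_c$. With TV denoting total variation distance, put

$$
\tau=\sum_c\pi_c\,\mathrm{TV}(w^c,n^c),\qquad b=\mathrm{TV}(\pi,\text{uniform}),\qquad \beta=\frac{K-1-k}{K-1}.
$$

Define $\hat\pi,\hat n,\hat\tau,\hat b$ in the same way from $\hat q$.

**Theorem 3.3 (Floor of HWA).** *Suppose that $d\ge2$, $N_p\ge6d$, every cell has at least two samples, and all $\pi_c,\hat\pi_c$ lie in $[\frac1{2K},\frac2K]$. For refreshed HWA with arbitrary tie-breaking,*

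$$
\mathrm{Floor}(\mathrm{HWA})\ \asymp\ \alpha L_2R\Big[\tau+\lambda(\beta+b)\Big(\frac kK\Big)^{1/d}\Big]+\gamma L_2R^3\Big[\hat\tau+\lambda(\beta+\hat b)\Big], \tag{11}
$$

*where both implied constants are absolute. For $d\ge3$, the lower bound holds with cross-entropy losses and a suitable frozen classifier.*

**Theorem 3.4 (FedCDWA-R Has No Floor).** *For every partition, all $\xi,\alpha,\gamma\ge0$ and all $w,\lambda,k,\varepsilon$, RWA is Lipschitz and has $\kappa=0$ and $G=\nabla U_{\mathrm R}$. Under Assumptions A.1–A.3, with $\Delta=U_{\mathrm R}(\theta^1)-\inf U_{\mathrm R}$, a suitable constant learning rate gives*

$$
\mathcal E_T^2+\frac1T\sum_{t=1}^T\mathbb E\|\nabla U_{\mathrm R}(\theta^t)\|^2\le C\left[\sqrt{\frac{L\Delta s^2}{T}}+\Big(\frac{L\Delta Q}{T}\Big)^{2/3}+\frac{L\Delta}{T}+\nu_s^2\right]. \tag{12}
$$

For equal client weights, the leading term is $\sqrt{L\Delta\sigma_0^2/(nET)}$. It matches the lower bound of Arjevani et al. (2023) for $nET$ stochastic gradients, which already applies when $\xi=\alpha=\gamma=0$. Server-side distillation preserves this rate if its displacement is clipped to norm $\bar\eta\sqrt{\mathcal R_T(1)}$.

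## 4. Comparison with the Original Guarantee

### 4.1. The Stationarity Measure

Liu et al. (2026) state their theorem for the local gradient of an arbitrary client. That statement does not hold under their assumptions.

Take $\xi=\alpha=\gamma=0$, constant features and exact gradients. Let two equally weighted clients have cross-entropy losses $\log(1+e^{-\theta})$ and $\log(1+e^{\theta})$. Starting from zero, the global model stays at zero by symmetry. As $\eta\to0$, every squared local gradient tends to $1/4$, while their bound permits $\epsilon\to0$. The cause is the inner product dropped in step (3) of their Eq. (68).

Our bounds do control the local gradients on average, since $\sum_i\rho_i\|\nabla\mathcal L_i(\theta^t,\mathcal K^t)\|^2\le\|G^t\|^2+\zeta^2$.

### 4.2. The Size of the Floor

The plain averaging rule in the original analysis is Lipschitz, including its averaged soft predictions. Theorem 3.2 therefore applies to it, with $\kappa\le B=O(\xi+\alpha+\gamma)$.

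| Result | Aggregation rule | Floor for the squared gradient | Tightness |
|---|---|---|---|
| Liu et al. (2026), as stated | plain averaging | $O\big(\xi/(\eta E)+V(\xi+\alpha+\gamma)\big)$ | no lower bound |
| Theorem 3.2 | any Lipschitz rule | $\kappa^2$ | exact |
| Theorem 3.3 | HWA | square of (11) | absolute constants |
| Theorem 3.4 | RWA | $0$ | optimal leading rate |

### 4.3. Consequences for HWA

Tuning the weights $w$ cannot remove the floor. Suppose the classes are balanced and every client holds every class. Then $\hat n^c=\rho$, so

$$
\tau+\hat\tau\ge\frac1K\sum_c\mathrm{TV}(n^c,\rho).
$$

The right side measures label skew. If $\alpha,\gamma>0$, any label skew thus forces a positive worst-case floor, even when $\lambda=0$.

Refinement creates a floor without any label skew. The original experiments use $d=32$, $N_p=256$ and $\lambda=0.4$. For their choices $(K,k)=(10,5)$ and $(100,70)$, the factor $\lambda\beta(k/K)^{1/d}$ is about $0.17$ and $0.12$.

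## 5. Conclusion

The worst-case floor of a Lipschitz aggregation rule is its circulation. For HWA, the floor comes from mismatched weights and one-sided neighbor relations, and (11) gives its size. RWA removes both causes.

Our results concern SGD with full participation and treat server-side distillation as a perturbation. The smoothness constant of RWA depends on $1/\varepsilon$. The lower bounds use constructed models and do not imply that a particular network attains the floor. We report no experiments.

## Impact Statement

This work is theoretical. Its guarantees concern optimization and imply nothing about privacy, fairness or test accuracy.

## A. Convergence Analysis

### A.1. Assumptions

**Assumption A.1 (Bounded Representations).** The model $z:\mathbb R^p\to\mathcal Z$ is $C^1$ and 1-Lipschitz. All knowledge values lie in a compact convex set on which the soft predictions are bounded away from zero.

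This is our form of the Lipschitz, bounded-feature and bounded-logit conditions of Liu et al. (2026, Assumptions G.1 and G.5, Lemma G.6). The extractor and the classifier may share parameters.

**Assumption A.2 (Smoothness).** The function $F$ is bounded below. Each $\nabla\mathcal L_i(\cdot,\mathcal K)$ is $L_1$-Lipschitz, with $L_1>0$.

**Assumption A.3 (Noise and Heterogeneity).** Given the past, the stochastic gradients are unbiased, independent across clients, and of variance at most $\sigma_0^2$. For all $\theta$ and $\mathcal K$,

$$
\sum_i\rho_i\|\nabla\mathcal L_i(\theta,\mathcal K)-\nabla\mathcal L(\theta,\mathcal K)\|^2\le\zeta^2 .
$$

The original bounded-gradient assumption implies this inequality with $\zeta=V$.

The functions $A_i$ are smooth on a compact set. For a Lipschitz rule, there is therefore a finite $L_\Phi$ such that, for all $z$ and all tuples $\mathbf z=(z_0,\dots,z_n)$ and $\mathbf z'$,

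$$
\Big\|\sum_i\rho_i\big[\nabla_zA_i(z,\Phi(\mathbf z))-\nabla_zA_i(z,\Phi(\mathbf z'))\big]\Big\|_*\le L_\Phi\Big[\|z_0-z_0'\|_{\mathcal Z}+\Big(\sum_{i\ge1}\rho_i\|z_i-z_i'\|_{\mathcal Z}^2\Big)^{1/2}\Big].
$$

Set $L=L_1+2L_\Phi$. By the chain rule, $G$ is $L$-Lipschitz and

$$
\|\nabla\mathcal L(\theta^t,\mathcal K_\Phi^t)-G(\theta^t)\|\le L\Big(\sum_i\rho_i\|\theta_i^{E,t-1}-\theta^t\|^2\Big)^{1/2}. \tag{13}
$$

### A.2. Lemmas

**Lemma A.4 (Approximate Potential).** *There is $\Psi:\mathcal Z\to[-2B\,\mathrm{diam}\,\mathcal Z,\,0]$ such that $U=F+\Psi\circ z$ satisfies*

$$
\Big|U(x)-U(y)-\int_0^1\langle G(y+a(x-y)),x-y\rangle\,da\Big|\le\kappa\|x-y\|\quad\text{for all }x,y. \tag{14}
$$

*Proof.* Let $\Psi(z)$ be the infimum of $\int_\Gamma\omega+\kappa\,\mathrm{len}(\Gamma)$ over all Lipschitz paths in $\mathcal Z$ ending at $z$. The constant path gives $\Psi\le0$.

Every closed path has nonnegative cost, by (4) applied to its reversal. Any path can be closed by a segment of cost at most $(B+\kappa)\,\mathrm{diam}\,\mathcal Z$. Hence $\Psi\ge-2B\,\mathrm{diam}\,\mathcal Z$.

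For a path $\Gamma$ from $z$ to $z'$, concatenation with $\Gamma$ or its reversal gives

$$
\Big|\Psi(z')-\Psi(z)-\int_\Gamma\omega\Big|\le\kappa\,\mathrm{len}(\Gamma).
$$

Apply this to the image of the segment $[y,x]$, which has length at most $\|x-y\|$. Since $G=\nabla F+(Dz)^\top\omega(z)$, we obtain (14). ∎

For any $U$ that is bounded below and satisfies (14), we may take

$$
\Delta=U(\theta^1)-\inf U+\kappa^2/(2L).
$$

Applying (14) directly to a noisy step would leave a floor of order $\kappa\sigma_0$. The next lemma avoids this.

**Lemma A.5 (Envelope).** *For $M\ge2L$, there are a function $\tilde U$ and a measurable field $H$ such that $U-\kappa^2/(2L)\le\tilde U\le U$ and, for all $x,x'$,*

$$
\tilde U(x')\le\tilde U(x)+\langle H(x),x'-x\rangle+\frac M2\|x'-x\|^2,\qquad \|H(x)-G(x)\|\le\frac{M+L}{M-L}\,\kappa .
$$

*Proof.* Define

$$
\varphi_x(y)=U(y)+\langle G(y),x-y\rangle+\frac M2\|x-y\|^2,\qquad \tilde U(x)=\min_y\varphi_x(y).
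$$

By (14), $U$ is continuous and

$$
\varphi_x(y)\ge U(x)-\kappa\|x-y\|+\frac{M-L}2\|x-y\|^2 .
$$

So the minimum is attained and is at least $U(x)-\kappa^2/(2L)$. Taking $y=x$ gives $\tilde U\le U$.

Let $y$ be the lexicographically smallest minimizer, which is a measurable choice. Put $v=x-y$. By (14) and the Lipschitz property of $G$, as $a\downarrow0$,

$$
0\le\varphi_x(y+av)-\varphi_x(y)\le a\big(\kappa\|v\|+L\|v\|^2-M\|v\|^2\big)+O(a^2).
$$

Thus $\|v\|\le\kappa/(M-L)$. Set $H(x)=G(y)+Mv$. Then $\|H(x)-G(x)\|\le(M+L)\|v\|$. Expanding $\tilde U(x')\le\varphi_{x'}(y)$ around $x$ gives the remaining inequality. ∎

**Lemma A.6 (Local Training Bound).** *Let $\Lambda_t=\max_{e\le E}(\sum_i\rho_i\mathbb E\|\theta_i^{e,t}-\theta^t\|^2)^{1/2}$. If $L\bar\eta\le1/2$, then*

$$
\Lambda_t\le2\bar\eta\big((\mathbb E\|G^t\|^2)^{1/2}+Q\big).
$$

*Proof.* Split each stochastic gradient into the local gradient at $\theta^t$, its change since $\theta^t$, and noise. The noise terms are martingale differences. Minkowski's inequality gives

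$$
\Lambda_t\le\bar\eta\big((\mathbb E\|G^t\|^2)^{1/2}+\zeta\big)+L\bar\eta\Lambda_t+\eta\sqrt E\,\sigma_0 .
$$

Rearranging proves the claim. ∎

**Lemma A.7 (From Loops to Instances).** *Let $z:\mathbb R\to\mathcal Z$ be smooth, periodic and 1-Lipschitz. Let $\mathcal K_*(\theta)$ be Lipschitz with the same period. Put $a_i(\theta)=\langle\nabla_zA_i(z(\theta),\mathcal K_*(\theta)),z'(\theta)\rangle$, let $\bar a_i$ be its mean, and let $g_*=\sum_i\rho_i\bar a_i$. Then some instance with exact, bounded gradients satisfies*

$$
\nabla\mathcal L(\theta,\mathcal K_*(\theta))=g_*\quad\text{for all }\theta .
$$

*With $u^t=0$, it has $|\theta_i^{E,t-1}-\theta^t|=O(\bar\eta)$, uniformly in $i$, $t$ and the broadcasts.*

*Proof.* Take $F_i(\theta)=c_0-\int_0^\theta(a_i-\bar a_i)$. This function is periodic, has a Lipschitz derivative, and is positive for large $c_0$. Moreover, $\nabla\mathcal L_i(\theta,\mathcal K_*(\theta))=\bar a_i$. Periodicity and compactness make all local gradients uniformly bounded and Lipschitz. This gives the assumptions and the last claim. ∎

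**Lemma A.8 (Sliced Neighbors).** *Let $d\ge2$ and $N_p\ge6d$. Almost surely, HWA ranks classes in round $t$ by a norm satisfying $\|v\|\le|v|_t\le\chi_t\|v\|$. Here $\mathbb E\chi_t^2\le\chi^2$ for an absolute constant $\chi\ge1$. If $r_c$ is the distance in this norm from $\mu^c$ to its $k$-th neighbor, then*

$$
\frac1K\sum_cr_c\le4\chi_tR\,(k/K)^{1/d}.
$$

*Proof.* Let $X_l$ be the sampled directions multiplied by $\sqrt d$. The sliced distance between two Dirac measures at displacement $v$ is proportional to

$$
S(v)=\Big(\frac1{N_p}\sum_l\langle X_l,v\rangle^2\Big)^{1/2}.
$$

Let $s_-$ and $s_+$ be the minimum and maximum of $S$ on the unit sphere. Take $|v|_t=S(v)/s_-$ and $\chi_t=s_+/s_-$.

The $X_l$ are isotropic and uniformly sub-Gaussian. Hence $\mathbb P(s_+>1+C(\sqrt d+a)/\sqrt{N_p})\le2e^{-a^2}$ (Vershynin, 2018, Theorems 3.4.6 and 4.6.1), and so $\mathbb Es_+^8\le C$.

For $s_-$ we use a standard net argument. A unit vector $v$ satisfies $\mathbb P(|\langle X_l,v\rangle|\le a)\le Ca$ for all $a>0$. Therefore

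$$
\mathbb P(S(v)\le a)\le e^{N_p}\big(\mathbb Ee^{-\langle X_1,v\rangle^2/a^2}\big)^{N_p}\le(Ca)^{N_p}.
$$

For $a<1$, take an $a^2$-net of the sphere with at most $(3/a^2)^d$ points. If $s_-\le a$ and $s_+\le1/a$, some net point has $S(v)\le2a$. Since $N_p-2d\ge\max\{8,2N_p/3\}$,

$$
\mathbb P(s_-\le a)\le\min\{1,(Ca)^{N_p-2d}\}+Ca^8\le Ca^8 .
$$

Thus $\mathbb Es_-^{-4}\le C$, and Cauchy–Schwarz bounds $\mathbb E\chi_t^2$.

Now consider the open $|\cdot|_t$-balls with centers $\mu^c$ and radii $r_c/2$. If several contain a common point, choose the one with the largest $r_c$. The other centers are then strictly within $r_c$ of $\mu^c$, so there are at most $k-1$ of them. Each point is thus covered at most $k$ times.

All these balls lie in the $|\cdot|_t$-ball of radius $2\chi_tR$ about the origin. Comparing volumes gives $\sum_c(r_c/2)^d\le k(2\chi_tR)^d$. Jensen's inequality finishes the proof. ∎

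### A.3. Theorems

#### Proof of Theorem 3.1

For a random sequence, write $[X]=(T^{-1}\sum_t\mathbb E\|X^t\|^2)^{1/2}$. We may assume $\nu_s<\infty$, so all second moments below are finite by induction on $t$. Lemma A.6 gives $[\Lambda]\le2\bar\eta(\mathcal E_T+Q)$.

Write $\theta^{t+1}-\theta^t=-\bar\eta(Y^t+Z^t)$, where

$$
Y^t=\frac1E\sum_{e=0}^{E-1}\sum_i\rho_i\nabla\mathcal L_i(\theta_i^{e,t},\mathcal K^t)-\frac{u^t}{\bar\eta}
$$

and $Z^t$ is the averaged noise. It has mean zero given the start of the round, and $\mathbb E\|Z^t\|^2\le s^2$. Smoothness gives

$$
[Y^t-G^t]\le L[\Lambda]+\nu_s. \tag{15}
$$

A weighted mean minimizes the weighted sum of squared distances. So the right side of (13) has $[\cdot]$-norm at most $L([\Lambda]+\bar\eta\nu_s)$. With $H^t=H(\theta^t)$ and $\kappa'=\frac{M+L}{M-L}\kappa$, it follows that

$$
[H^t-G^t]\le\kappa'+\nu+L[\Lambda]+\nu_s. \tag{16}
$$

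Apply Lemma A.5 to consecutive iterates, take expectations and sum:

$$
\frac1T\sum_t\mathbb E\langle H^t,Y^t\rangle\le\frac{\Delta}{\bar\eta T}+M\bar\eta\big([Y]^2+s^2\big).
$$

The left side is at least $[Y]^2-[H-Y][Y]$. Solving this quadratic inequality yields

$$
(1-M\bar\eta)[Y]\le[H-Y]+\sqrt{\Delta/(\bar\eta T)+M\bar\eta s^2}.
$$

Together with (15), (16) and $\mathcal E_T\le[Y]+[Y^t-G^t]$, this gives

$$
(1-M\bar\eta)\mathcal E_T\le\kappa'+\nu+3\nu_s+3L[\Lambda]+\sqrt{\Delta/(\bar\eta T)+M\bar\eta s^2}.
$$

Substituting the bound on $[\Lambda]$ proves (9).

For (10), we may assume $\Delta>0$, since any upper bound on the gap can be used. Choose

$$
M=\frac{7L}\delta,\qquad \bar\eta=\min\Big\{\frac{\delta^2}{39L},\ \sqrt{\frac{\delta\Delta}{Ls^2T}},\ \Big(\frac{\Delta}{L^2Q^2T}\Big)^{1/3}\Big\}.
$$

Then $\kappa'\le(1+\delta/3)\kappa$ and $(M+6L)\bar\eta\le\delta/3$. Also $(1+\delta/3)/(1-\delta/3)\le1+\delta$. Each of $\Delta/(\bar\eta T)$, $M\bar\eta s^2$ and $(L\bar\eta Q)^2$ is at most $C\mathcal R_T(\delta)$. ∎

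#### Proof of Theorem 3.2

In (9), let $T\to\infty$, then $\eta\to0$, then $M\to\infty$. This gives $\mathrm{Floor}(\Phi)\le\kappa$.

Let $g<\kappa$, and choose a loop whose ratio in (4) exceeds $g$. Parametrize it periodically by arc length and mollify it. The result is smooth and 1-Lipschitz, and it stays in $\mathcal Z$ by convexity.

The mollified curves converge uniformly and their derivatives converge in $L^1$. For a fine enough mollifier, the mean $g_*$ of $\langle\omega(z),z'\rangle$ therefore still exceeds $g$. Lemma A.7 with $\mathcal K_*(\theta)=\Phi(z(\theta))$ gives $G\equiv g_*$. By (13), $G^t=g_*+O(\bar\eta)$ in every round. ∎

#### Proof of Theorem 3.3

Apart from the KL term, $\sum_i\rho_iA_i$ equals

$$
\alpha\sum_{i,c}q_i^c\big(\|\sigma_i^c\|_1+\|\mu_i^c-\tilde\mu_i^c\|^2\big)+\gamma\sum_{i,c}\hat q_i^c\|\sigma_i^c-\tilde\sigma_i^c\|^2 . \tag{17}
$$

Put $m^c=\sum_in_i^c\mu_i^c$, $v^c=\sum_i\hat n_i^c\sigma_i^c$ and $\vartheta=(k/K)^{1/d}$. For refreshed knowledge with targets shared by all clients, the force is

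$$
d\Psi_0-2\alpha\sum_c\pi_c\langle\tilde\mu^c,dm^c\rangle-2\gamma\sum_c\hat\pi_c\langle\tilde\sigma^c,dv^c\rangle, \tag{18}
$$

where the function $\Psi_0$ does not depend on the knowledge.

We have $\|\mu_i^c\|\le R$ and $\|\sigma_i^c\|\le R^2$. As functions of $\theta$, the means are $L_2$-Lipschitz. The variances are $2RL_2$-Lipschitz, because $d\sigma_i^c$ is the cell average of $2(f_j-\mu_i^c)\odot df_j$. Changing the targets by $\delta\tilde\mu^c$ and $\delta\tilde\sigma^c$ therefore changes the gradient by at most

$$
2\alpha L_2\sum_c\pi_c\|\delta\tilde\mu^c\|+4\gamma RL_2\sum_c\hat\pi_c\|\delta\tilde\sigma^c\|. \tag{19}
$$

**Part 1: Upper bound.** Consider two reference targets for the means:

$$
\text{(I)}\quad m^c,\qquad\qquad\text{(II)}\quad m^c+\frac{\lambda}{K\pi_c(K-1)}\sum_{c'\ne c}(m^{c'}-m^c).
$$

For the variances, use (II) with $v,\hat\pi$ in place of $m,\pi$. In each case, the corresponding sum in (18) has a constant symmetric coefficient matrix, so it is the differential of a quadratic. Both refreshed reference rules are thus Lipschitz with $\kappa=0$.

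We compare them with HWA on the same uploaded statistics. Note that $\|\mu^c-m^c\|\le2R\,\mathrm{TV}(w^c,n^c)$. By Lemma A.8 and $\pi_c\le2/K$, the $\pi$-weighted distance from (3) to (I) is at most

$$
2R\tau+8\lambda\chi_tR\vartheta .
$$

To pass from (3) to (II), make three replacements.

1. Average over all other classes instead of $\mathcal N_c$. The two uniform distributions are at total variation distance $\beta$, so this costs at most $2\lambda R\beta$.
2. Replace each $\mu^c$ by $m^c$. The mixing matrix is now doubly stochastic and $\max\pi/\min\pi\le4$, so this costs at most $8R\tau$.
3. Replace $\lambda$ by $\lambda/(K\pi_c)$. This costs at most $2\lambda R\sum_c|\pi_c-1/K|=4\lambda Rb$.

The same steps apply to the variances, with $R^2,\hat\tau,\hat b$.

Use (I) for the means if $\vartheta\le\beta+b$, and (II) otherwise. If $\beta<1/2$, then $k\ge K/2$ and $\vartheta\ge1/2$. Hence always $\min\{\vartheta,\beta+b\}\le2(\beta+b)\vartheta$.

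By (19) and $\mathbb E\chi_t^2\le\chi^2$, the defect $\nu$ relative to the reference rule is at most $C$ times the right side of (11). Inequality (9) gives the upper bound.

**Part 2: Two families of loops.** Identify the first two feature coordinates with $\mathbb C$, with its real inner product, and keep $W$ constant. A *pattern* assigns to each cell a number $x_i^c\in\mathbb C$ with $|x_i^c|\le1$, and to each class an offset $o_c\in\mathbb R^d$ with $\|o_c\|\le R/2$.

A *mean loop* of radius $a\le R/2$ gives every sample in a cell the feature

$$
o_c+ae^{\mathrm iL_2\theta/a}x_i^c .
$$

All variances vanish along it.

A *variance loop* uses $a=R^2/48$ and

$$
\sigma_i^c(\theta)=a\big(2+2\mathrm i+e^{\mathrm iL_2\theta/R}x_i^c\big),\qquad f_j(\theta)=o_c+\epsilon_j\sqrt{\sigma_i^c(\theta)}.
$$

The square root is taken in each real coordinate. In each cell, the fixed numbers $\epsilon_j$ have mean zero, variance one and size at most $\sqrt2$. Such numbers exist because cells have at least two samples. The two active coordinates of $\sigma_i^c$ lie in $[a,3a]$. Hence $\|f_j-o_c\|\le\sqrt{12a}=R/2$ and $\|f_j'\|\le\sqrt{a/2}\,L_2/R\le L_2$. All means are constant along this loop.

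Both families are therefore smooth, periodic, 1-Lipschitz curves in $\mathcal Z$.

Let $\mathcal K_*(\theta)$ be given by (3) with fixed neighbor sets, averaging uniformly over each set. Let $\tilde x^c$ be the result of applying the same averaging to the pattern. Exact terms and constant offsets contribute zero to the mean of (18). Lemma A.7 thus gives $g_*=-c_*S_*$, where

$$
\begin{aligned}
\text{mean loop:}\quad&c_*=2\alpha L_2a,&&S_*=\sum_c\pi_c\Big\langle\tilde x^c,\ \mathrm i\sum_in_i^cx_i^c\Big\rangle,\\
\text{variance loop:}\quad&c_*=2\gamma L_2R^3/48^2,&&S_*=\sum_c\hat\pi_c\Big\langle\tilde x^c,\ \mathrm i\sum_i\hat n_i^cx_i^c\Big\rangle .
\end{aligned}
$$

In these instances, the uploaded statistics are within $O(\bar\eta)$ of those at $\theta^t$.

**Part 3: Three patterns.** We give the calculations for mean loops. For variance loops, use the hatted quantities.

*Pattern 1: mismatched weights.* Take $o_c=0$, and $a=R/2$ in the mean loop. With $P_c=\{i:w_i^c>n_i^c\}$, set

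$$
x_i^c=\frac{1+\mathrm i\,(\mathbf 1_{P_c}(i)-w^c(P_c))}{\sqrt2}.
$$

Every class has $w$-average $1/\sqrt2$. Thus $\tilde x^c=1/\sqrt2$ for any neighbor sets, and $G^t=g_*+O(\bar\eta)$. The $n$-average of class $c$ is $(1-\mathrm i\,\mathrm{TV}(w^c,n^c))/\sqrt2$, so $S_*=\tau/2$. The two loops give

$$
\mathrm{Floor}\gtrsim\alpha L_2R\tau,\qquad \mathrm{Floor}\gtrsim\gamma L_2R^3\hat\tau. \tag{20}
$$

*Pattern 2: one-sided neighbors.* Assume $\beta>0$. Put

$$
j=\min\{\lceil k/2\rceil,\,K-1-k\},\qquad J=\lfloor K/(k+1+j)\rfloor\ge1 .
$$

Divide the classes into $J$ groups, each with $j$ *satellites* and at least $k+1$ *core* classes. Set $x_i^c=1$ on cores and $x_i^c=\mathrm i$ on satellites.

By a volume comparison, a maximal $(R\vartheta/2)$-separated subset of the ball of radius $R/2$ has at least $\vartheta^{-d}=K/k\ge J$ points. For the mean loop, give each group one such point as its offset, and take $a=R\vartheta/(20\chi)$. For the variance loop, use as offsets one half of this mean loop's class means at $\theta=0$.

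The event $\chi_t\le2\chi$ has probability at least $3/4$. On this event, in the mean loop, a core and a satellite of the same group are at ranking distance between $\sqrt2a$ and $2\sqrt2\chi a$. Classes in different groups are at distance at least $8\chi a$. In the variance loop, these bounds are halved.

For small $\bar\eta$, each core therefore selects only cores of its own group. Each satellite selects its $j-1$ fellow satellites and $k-j+1\ge k/2$ cores of its group. Ties occur only among classes whose statistics differ by $O(\bar\eta)$. Defining $\mathcal K_*$ by such neighbor sets, we get $G^t=g_*+O(\bar\eta)$ on this event.

Cores contribute zero to $S_*$. A satellite $c$ contributes $-\pi_c\lambda(k-j+1)/k$. Either value of $j$ satisfies $j/(k+1+j)\ge\beta/4$, so the satellites have total mass at least

$$
\frac{Jj}{2K}\ge\frac{j}{4(k+1+j)}\ge\frac\beta{16}.
$$

Hence $|S_*|\ge\lambda\beta/32$. Since $\mathbb E|G^t|^2\ge\frac34(|g_*|-O(\bar\eta))_+^2$, we obtain

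$$
\mathrm{Floor}\gtrsim\alpha L_2R\lambda\beta\vartheta,\qquad \mathrm{Floor}\gtrsim\gamma L_2R^3\lambda\beta. \tag{21}
$$

*Pattern 3: unequal class masses.* Take $o_c=0$, and $a=R/2$ in the mean loop. Set $x_i^c=1$ on $P=\{c:\pi_c>1/K\}$ and $x_i^c=\mathrm i$ elsewhere. Define $\mathcal K_*$ by averaging over all other classes. Then

$$
S_*=\frac{\lambda}{K-1}\big[\pi(P)(K-|P|)-(1-\pi(P))|P|\big]=\frac{\lambda Kb}{K-1}.
$$

Any actual neighbor selection changes each $\tilde x^c$ by at most $2\lambda\beta$. By (18), $|G^t|\ge c_*\lambda(b-2\beta)-O(\bar\eta)$. Hence

$$
\mathrm{Floor}\gtrsim\alpha L_2R\lambda(b-2\beta)_+,\qquad \mathrm{Floor}\gtrsim\gamma L_2R^3\lambda(\hat b-2\beta)_+. \tag{22}
$$

We have $b\vartheta\le(b-2\beta)_++2\beta\vartheta$ and $\hat b\le(\hat b-2\beta)_++2\beta$. Averaging the six bounds in (20)–(22) proves the lower bound in (11).

**Part 4: Cross-entropy losses.** Let $d\ge3$ and take distinct inputs. The feature curves define a smooth map from a finite disjoint union of circles to $\mathbb R^d$. By Whitney's theorem, any such map can be approximated in $C^1$ by a smooth embedding. Scaling first by a factor slightly below one preserves the bounds $R$ and $L_2$.

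Keep the smooth positive losses $F_i$ constructed above. Along the embedded curve of a sample $j\in\mathcal D_i$, prescribe the logit

$$
\log\frac{K-1}{e^{F_i(\theta)}-1}
$$

for class $y_j$, and zero for the other classes. A smooth function on a compact embedded submanifold extends to a smooth compactly supported function on $\mathbb R^d$. Use this extension as a frozen classifier. Its cross-entropy on sample $j$ is exactly $F_i(\theta)$.

The strict ranking gaps in Pattern 2 survive a small perturbation, and the other patterns do not depend on the ranking. Each estimate of $G^t$ above therefore changes by an arbitrarily small amount. ∎

#### Proof of Theorem 3.4

The minimizer in (5) is the Euclidean projection of $(-D_{cc'}/\varepsilon)_{c'\ne c}$ onto a convex set. It is Lipschitz in $D$, so RWA is Lipschitz on the compact state space. By Danskin's theorem, $\psi_c$ is differentiable and $d\psi_c=\sum_{c'\ne c}N_{cc'}\,dD_{cc'}$.

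The KL term exerts no force, because the rule is refreshed. By (7), $q_i^c(\mu_i^c-\tilde\mu_i^c)=w_i^c(\mu_i^c-\tilde\mu^c)/K$. The force of the mean term in (17) is therefore

$$
\frac{2\alpha}K\sum_{i,c}w_i^c\langle\mu_i^c-\mu^c,d\mu_i^c\rangle+\frac{2\alpha}K\sum_c\langle\mu^c-\tilde\mu^c,d\mu^c\rangle .
$$

Since $\sum_iw_i^c(\mu_i^c-\mu^c)=0$, the first part is the differential of $\frac\alpha K\sum_{i,c}w_i^c\|\mu_i^c-\mu^c\|^2$. By (6), the second part equals

$$
\frac{\alpha\lambda}{Kk}\sum_{c\ne c'}N_{cc'}\langle\mu^c-\mu^{c'},d\mu^c-d\mu^{c'}\rangle=\frac{\lambda}{2Kk}\sum_{c\ne c'}N_{cc'}\,d\big(\alpha\|\mu^c-\mu^{c'}\|^2\big).
$$

The variance term gives the same expressions with $\gamma,\sigma$ in place of $\alpha,\mu$. The two inter-class contributions add up to

$$
\frac{\lambda}{2Kk}\sum_{c\ne c'}N_{cc'}\,dD_{cc'}=\frac{\lambda}{2Kk}\sum_cd\psi_c .
$$

Thus $\omega$ is the differential of the terms added to $F$ in (8). It follows that $\kappa=0$ and $G=\nabla U_{\mathrm R}$, so (14) holds with $U=U_{\mathrm R}$.

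Inequality (10) with $\delta=1$ and $\nu=0$ bounds $\mathcal E_T^2$ as in (12). Finally, (13) and Lemma A.6 give

$$
[\nabla U_{\mathrm R}(\theta^t)]\le\mathcal E_T+2L\bar\eta(\mathcal E_T+Q)+\nu_s .
$$

For the chosen learning rate, the square of the right side is at most $C(\mathcal R_T(1)+\nu_s^2)$. This proves (12). ∎
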